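# Sibling strips and a short proof of the variance bound for scrambled $(0,m,2)$-nets

Claude

*Autonomous unpublished manuscript*

Lemieux proved that the estimator based on a scrambled $(0,m,2)$-net has variance at most that of the Monte Carlo estimator when the integrand is square-integrable and monotone in each variable. We give a short, elementary proof of this result. It cuts the unit square recursively into vertical strips and uses Chebyshev's sum inequality to show that the contributions of sibling strips have non-positive covariance. The proof needs monotonicity in only one variable, in a direction that does not depend on the other, and it also bounds the variance by that of stratified sampling. We then show that the result does not extend to dimension $s\ge3$: in any fixed base and for $m$ large enough, there is a bounded function, monotone in each variable, on which every scrambled $(0,m,s)$-net does worse than Monte Carlo.

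*Key words:* scrambled nets, monotone functions, negative dependence, stratified sampling, variance reduction

*MSC subject classification:* 11K38, 65C05

---

## 1. Introduction.

The Monte Carlo (MC) method estimates the integral $I(f)$ of a square-integrable function $f$ over $[0,1)^s$ by

$$\hat\mu_n=\frac1n\sum_{i=1}^n f(\mathbf U_i),\tag{1}$$

where the $\mathbf U_i$ are independent and uniformly distributed. Randomized quasi-Monte Carlo methods keep each point uniform but give up independence in order to spread the points more evenly. The *scrambled nets* of Owen [9] are a leading example. For a scrambled $(0,m,s)$-net in base $b$, the variance of (1) is at most $(b/(b-1))^{s-1}$ times the MC variance [10], and it is natural to ask when this factor can be replaced by 1.

Lemieux [6, Proposition 12] showed that it can when $s=2$ and $f$ is monotone in each variable. Her proof has three stages. Counting arguments first give the joint density of two randomly chosen points of the net. Area estimates then show that the first coordinates of these points are negatively quadrant dependent, and that the second coordinates are conditionally so. Finally, an extension of a theorem of Lehmann [5], which rests on Hoeffding's lemma, turns these properties into a covariance inequality.

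Wiart, Lemieux and Dong [11] later simplified the computation of the density and established negative orthant dependence for scrambled $(0,m,s)$-nets in every dimension. This gives the factor 1 for bounded *quasi-monotone* functions, whose mixed differences of all orders are non-negative. That class does not contain all monotone functions, even when $s=2$. Wiart and Wong [12] obtained the factor 1 under a condition on the Walsh coefficients of $f$. A survey of the negative dependence approach is given in [13].

Our aim is to prove Lemieux's result without any of the three stages above. Instead of choosing two points at random, we label the points by the boxes they occupy. With these labels, two points from sibling strips are either independent or placed by drawing two of $b$ sub-boxes without replacement. In the second case, Chebyshev's sum inequality gives the sign of the covariance. Hence cutting a strip into $b$ narrower strips can only increase the sum of the variances, and after $m$ rounds of cutting we reach stratified sampling.

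The starting point is Lemieux's insight that the net makes second coordinates repel each other once the first coordinates are fixed, and our Lemma 2 plays the role of her Lemma 5. Chebyshev's inequality [4, Section 2.17], the covariance of two draws without replacement, and the comparison of stratified with independent sampling [1] are all classical. Our contribution is the decomposition into strips that makes these facts sufficient.

Section 2 gives the definitions, and Section 3 describes the dependence between sibling strips. Section 4 derives the variance bound for $s=2$ and then, separately, gives a counterexample for $s\ge3$. Section 5 concludes.

## 2. Background and notation.

Throughout, $b\ge2$ and $m\ge1$ are integers and $n=b^m$. The function $f$ is Borel-measurable and square-integrable, with variance $\sigma^2$. The MC estimator $\hat\mu_{mc,n}$ thus has variance $\sigma^2/n$.

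### 2.1. Cells and nets.

A *cell of level* $k\ge0$ is an interval $[ab^{-k},(a+1)b^{-k})$, where $a$ is an integer with $0\le a<b^k$. It is the *parent* of the $b$ cells of level $k+1$ that it contains, and these are its *children*. Two distinct children of the same cell are *siblings*.

A set $P_n=\{\mathbf V_1,\dots,\mathbf V_n\}\subseteq[0,1)^s$ is a *$(0,m,s)$-net in base $b$* if every product of $s$ cells whose levels add up to $m$ contains exactly one of its points [8]. We do not require $b$ to be prime or the net to be digital.

### 2.2. Scrambling.

For $x\ne y$ in $[0,1)$, let $\gamma(x,y)$ be the highest level of a cell containing both, that is, the number of leading base $b$ digits they share. For points of $[0,1)^s$ we apply $\gamma$ to each coordinate, obtaining a vector. It is defined for any two distinct points of a net, since they differ in every coordinate.

A *scrambled $(0,m,s)$-net* is a random set $\tilde P_n=\{\mathbf U_1,\dots,\mathbf U_n\}$ associated with a $(0,m,s)$-net $P_n$ in such a way that:

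1. each $\mathbf U_i$ is uniform on $[0,1)^s$;
2. for $i\ne j$, the pair $(\mathbf U_i,\mathbf U_j)$ is uniform on $\{(\mathbf u,\mathbf v):\gamma(\mathbf u,\mathbf v)=\gamma(\mathbf V_i,\mathbf V_j)\}$.

This is the notion used in [6, Section 2.2], where it is written digit by digit. The form above is taken from [11, Remark 2.2] and [12, Definition 3]. It covers Owen's nested uniform scrambling [9] and Matoušek's linear scrambling with a digital shift [7].

Whether two points lie in a common product of cells of given levels depends only on $\gamma$, which scrambling preserves. Hence $\tilde P_n$ is almost surely a $(0,m,s)$-net. From now on, $\hat\mu_n$ denotes the estimator (1) based on $\tilde P_n$.

## 3. Dependence between sibling strips.

In this section $s=2$. We fix sibling cells $A,B$ of level $k$, where $1\le k\le m$, and cells $J,K$ of level $m-k$. Each of the boxes $A\times J$ and $B\times K$ contains exactly one point of $\tilde P_n$. We call these points $\mathbf X$ and $\mathbf Y$, respectively. The children of $J$, in increasing order, are denoted $J_1,\dots,J_b$.

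**LEMMA 1.** *The pair $(\mathbf X,\mathbf Y)$ is uniformly distributed on*

$$R=\begin{cases}(A\times J)\times(B\times K)&\text{if }J\ne K,\\[2pt] \bigcup_{c\ne d}\,(A\times J_c)\times(B\times J_d)&\text{if }J=K.\end{cases}$$

*In particular, $\mathbf X$ and $\mathbf Y$ are each uniform on their box, and they are independent if $J\ne K$.*

*Proof.* The pair lies in $R$ almost surely. This is clear if $J\ne K$. If $J=K$, it holds because the product of the parent of $A$ with $J_c$ has levels adding up to $m$, and so cannot contain both points.

Next, $\gamma$ is constant on $R$. Its first entry is $k-1$, and its second entry is the level of the smallest cell containing $J\cup K$. By Property 2, each pair $(\mathbf U_i,\mathbf U_j)$ with $i\neq j$ therefore has a constant density on $R$, possibly zero. Since $(\mathbf X,\mathbf Y)$ is the only pair of points of $\tilde P_n$ that lies in $R$, for every Borel set $E\subseteq R$ we have

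$$P\big((\mathbf X,\mathbf Y)\in E\big)=\sum_{i\ne j}P\big((\mathbf U_i,\mathbf U_j)\in E\big).$$

The right-hand side is a constant multiple of $\mathrm{Vol}(E)$. $\square$

We say that $f$ is *monotone in its second variable* if $f(x,\cdot)$ is non-decreasing for every $x$, or non-increasing for every $x$.

**LEMMA 2.** *If $f$ is monotone in its second variable, then $\mathrm{Cov}(f(\mathbf X),f(\mathbf Y))\le0$.*

*Proof.* If $J\ne K$, the covariance is zero by independence. If $J=K$, let $g_c$ and $h_c$ be the averages of $f$ over $A\times J_c$ and $B\times J_c$, respectively. Lemma 1 gives

$$\begin{aligned}\mathrm{Cov}(f(\mathbf X),f(\mathbf Y))&=\frac1{b(b-1)}\sum_{c\ne d}g_ch_d-\frac1{b^2}\sum_{c,d}g_ch_d\\&=-\frac1{b^2(b-1)}\sum_{c<d}(g_c-g_d)(h_c-h_d),\end{aligned}\tag{2}$$

since both expressions equal $\big(\sum_{c,d}g_ch_d-b\sum_cg_ch_c\big)/(b^2(b-1))$. The sequences $(g_c)$ and $(h_c)$ are monotone in the same direction, so every product in the last sum of (2) is non-negative. $\square$

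## 4. Variance bounds.

### 4.1. Two-dimensional case.

Let $\hat\mu_{str,n}$ be the stratified estimator that averages $f$ over $n$ independent points, one uniformly distributed in each strip $A\times[0,1)$ with $A$ a cell of level $m$. The following result contains [6, Proposition 12].

**PROPOSITION 1.** *Let $f$ be square-integrable over $[0,1)^2$ and monotone in its second variable. Then for every scrambled $(0,m,2)$-net in base $b$,*

$$\mathrm{Var}(\hat\mu_n)\le\mathrm{Var}(\hat\mu_{str,n})\le\mathrm{Var}(\hat\mu_{mc,n}).$$

*Proof.* For a cell $A$, let $S(A)$ be the sum of $f$ over the points of $\tilde P_n$ in the strip $A\times[0,1)$, and set

$$v_k=\sum_{A\text{ of level }k}\mathrm{Var}(S(A)),\qquad 0\le k\le m.$$

Let $A,B$ be siblings of level $k$, where $1\le k\le m$. Cutting their strips into the boxes $A\times J$ and $B\times K$ writes $\mathrm{Cov}(S(A),S(B))$ as a sum of the covariances in Lemma 2, so it is non-positive. The value of $S$ on a cell is the sum of its values on the children. Hence its variance is at most the sum of their variances, and

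$$n^2\,\mathrm{Var}(\hat\mu_n)=v_0\le v_1\le\dots\le v_m.$$

Each strip of level $m$ contains exactly one point, which is uniform in that strip by Lemma 1. Therefore

$$n^2\,\mathrm{Var}(\hat\mu_{str,n})=v_m\le\sum_{A\text{ of level }m}\mathrm E\big[(S(A)-I(f))^2\big]=\sum_{i=1}^n\mathrm E\big[(f(\mathbf U_i)-I(f))^2\big]=n\sigma^2.\qquad\square$$

This completes the proof of Lemieux's result. By symmetry, monotonicity in the first variable also suffices, with horizontal strips in place of vertical ones.

**REMARK 1.** The same argument recovers the negative orthant dependence in [6, Corollary 1]. Let $f$ and $\tilde f$ be square-integrable, and either both non-decreasing or both non-increasing in both variables. Using $\tilde f$ to define $h_c$ in (2), and writing $\tilde S$ for its strip sums, we get

$$\begin{aligned}\mathrm{Cov}\Big(\sum_if(\mathbf U_i),\sum_j\tilde f(\mathbf U_j)\Big)&\le\sum_A\mathrm{Cov}(S(A),\tilde S(A))\\&=n\,\mathrm{Cov}(f(\mathbf U_1),\tilde f(\mathbf U_1))-\sum_A(f_A-I(f))(\tilde f_A-I(\tilde f)).\end{aligned}$$

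Here $A$ runs over the cells of level $m$, and $f_A,\tilde f_A$ are the averages over $A\times[0,1)$. The last sum is non-negative by Chebyshev's inequality, so $\sum_{i\ne j}\mathrm{Cov}(f(\mathbf U_i),\tilde f(\mathbf U_j))\le0$. It remains to take indicators of two boxes anchored at $\mathbf 0$, or of two boxes anchored at $\mathbf 1$.

### 4.2. Three or more dimensions.

Lemieux's paper leaves open whether the bound holds for monotone functions when $s\ge3$. We show that it does not.

**PROPOSITION 2.** *For each $b\ge2$ there is an $m_0$ with the following property. If $m\ge m_0$ and $s\ge3$, then some bounded function on $[0,1)^s$, non-increasing in each variable, satisfies $\mathrm{Var}(\hat\mu_n)>\mathrm{Var}(\hat\mu_{mc,n})$ for every scrambled $(0,m,s)$-net in base $b$.*

*Proof.* The first three coordinates of the points form a scrambled $(0,m,3)$-net, so we may assume $s=3$. Consider the symmetric bilinear form

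$$Q(\phi,\psi)=\sum_{i\ne j}\mathrm{Cov}(\phi(\mathbf U_i),\psi(\mathbf U_j)).$$

Since $n^2\mathrm{Var}(\hat\mu_n)=n\sigma^2+Q(f,f)$, we need $Q(f,f)>0$.

Let $F=[0,b^{-m})^3$, and let $G$ be the union of the $N=\binom{m+1}2$ boxes $\prod_{\ell=1}^3[0,b^{-k_\ell})$ with integers $k_\ell\ge0$ and $k_1+k_2+k_3=m-1$. Set

$$\phi=\mathbf 1_G,\qquad \psi=\frac{\mathbf 1_F}{n\,\mathrm{Vol}(F)},\qquad a=n\,\mathrm{Vol}(G),\qquad\lambda=(b-1)N-a.$$

Both $\phi$ and $\psi$ are non-increasing in each variable.

Suppose $\mathbf U_i\in F$. Each of the $N$ boxes contains $\mathbf U_i$ and exactly $b-1$ other points. Two of these boxes intersect in a product of cells whose levels add up to at least $m$, so they share no point other than $\mathbf U_i$. Thus $G$ contains exactly $(b-1)N$ other points, while $F$ contains none. As $I(\psi)=1/n$, this gives

$$Q(\psi,\phi)=(b-1)N-\frac{n-1}{n}\,a\ge\lambda,\qquad Q(\psi,\psi)=-\frac{n-1}{n}\ge-1.$$

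We also have $Q(\phi,\phi)=\mathrm{Var}\big(\sum_i\phi(\mathbf U_i)\big)-n\,\mathrm{Var}(\phi(\mathbf U_1))\ge-a$. If $\lambda>0$, then $f=\phi+\lambda\psi$ is non-increasing in each variable and

$$Q(f,f)\ge-a+2\lambda^2-\lambda^2=\lambda^2-a.$$

To compute $a$, read the digits of each coordinate of a uniform point in turn, moving to the next coordinate after the first nonzero digit. The digits read are independent and uniform. The point lies in $G$ exactly when at least $m-1$ zeros precede the third nonzero digit. In an infinite sequence of such digits, this means that at most two of the first $m+1$ are nonzero. Hence

$$a=\frac{1+(m+1)(b-1)+N(b-1)^2}{b},\qquad\lambda=\frac{(b-1)(N-m-1)-1}{b}.$$

For fixed $b$, both quantities grow like positive multiples of $m^2$. So $\lambda>0$ and $\lambda^2>a$ for all large $m$. $\square$

**REMARK 2.** The nets in Proposition 2 exist for every $m$ when $b$ is prime and $b\ge s-1$ [2, 8]. For $b=2$, $s=3$ and $m=5$ we get $a=11$ and $\lambda=4$, so there is already a counterexample with 32 points. There is no conflict with [11], whose variance bound concerns quasi-monotone functions. However, a passing remark in [3, Section 7] states the bound for scrambled nets and monotone functions in any dimension. That remark needs a stronger hypothesis, such as the one in [11].

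## 5. Conclusion.

We have obtained Lemieux's variance bound for scrambled $(0,m,2)$-nets from the definition of scrambling and one algebraic identity. For square-integrable functions that are monotone in one variable, the proof shows that the net is at least as good as stratifying the other variable into $n$ equal parts. In dimension $s\ge3$, monotonicity in each variable does not guarantee a variance at most that of MC. It would be interesting to determine the largest ratio of the two variances over monotone functions in that case, and to find a natural class between the quasi-monotone and the monotone functions on which the ratio stays at most 1.
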